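# Matrix Autoregression without Causality: Asymptotic Normality at Unit, Explosive and Noncausal Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorems of Chen, Xiao and Yang for the matrix autoregression $X_t=AX_{t-1}B'+E_t$ assume the causality condition $\rho(A)\rho(B)<1$. We give a single estimator that is asymptotically normal or mixed normal, with consistent standard errors, under unit roots of any structure, repeated explosive roots and stationary noncausal dynamics. The innovations need only be iid with second moments. If $X_t$ has at least two rows and two columns, and the innovation covariance avoids an explicit null set, the result holds for every pair of nonsingular coefficient matrices, apart from one family of stationary solutions that cannot be identified. Thus Gaussian noncausal matrix autoregressions, unlike their vector counterparts, are identifiable in general. For arbitrary covariance we give the exact identification criterion. We also show that the original estimators remain asymptotically normal at all unit roots.

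## 1 Introduction

The estimation theory of an autoregression depends on the location of its roots. Work on vector autoregressions (VAR) outside the causal region falls into two groups.

The first runs the recursion forward and studies least squares with unit or explosive roots (Anderson, 1959; Lai and Wei, 1983; Chan and Wei, 1988; Sarkar and Rakhlin, 2019). Least squares is inconsistent when an explosive root has two independent eigenvectors (Nielsen, 2008). Phillips and Magdalinos (2013) give an instrumental variable remedy for systems with a common explosive root.

The second studies stationary noncausal solutions (Breidt et al., 1991; Lanne and Saikkonen, 2013; Gouriéroux and Jasiak, 2017; Davis and Song, 2020). It relies on non-Gaussian innovations, because a Gaussian noncausal VAR has the same law as a causal one with reflected roots.

For $m\times n$ observations, Chen, Xiao and Yang (2021) introduced the MAR(1) model
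$$X_t=AX_{t-1}B'+E_t. \tag{1}$$
Their Theorems 2–4 establish asymptotic normality of the projection, least squares and likelihood estimators when $\rho(A)\rho(B)<1$, where $\rho$ is the spectral radius. Causality is retained in the tensor extension of Li and Xiao (2021) and the high-dimensional theory of Xu et al. (2026). Li and Xiao (2024) and Lopetuso and Caporin (2026) allow unit roots through error correction models, which are parametrized differently. We know of no published limit theory for (1) that covers repeated explosive roots or noncausal solutions.

Chen, Xiao and Yang observe that reflecting roots destroys the Kronecker form of the coefficient, which prevents them from enforcing causality. We use this fact to identify the model. Our results are the following.

- Their estimators are asymptotically normal whenever $\rho(A)\rho(B)\le1$, and also in forward recursions whose explosive roots have one eigenvector each (Theorem 4).
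- A corrected likelihood estimator covers these cases and every other solution that meets an explicit identification condition (Theorem 5). Under causality it is at least as efficient as their three estimators.
- When $m,n\ge2$, for almost every innovation covariance, no condition on the roots remains (Corollary 6).

Several tools are borrowed. The correction is the Jacobian term of the noncausal likelihood (Breidt et al., 1991; Davis and Song, 2020). We analyze it with the Kolmogorov–Szegő inequality, as in the theory of the Whittle likelihood (Whittle, 1953; Dunsmuir and Hannan, 1976). The decomposition of the explosive component is that of Nielsen (2008) and Phillips and Magdalinos (2013). Lemma 7 adapts the block small-ball method of Simchowitz et al. (2018).

Section 2 describes the solutions of (1) and their identification. Section 3 defines the estimators, and Section 4 gives their limit theory. Section 5 contains examples and Section 6 concludes. The proofs are in the Appendix.

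## 2 The Matrix Autoregressive Model without Causality

Put $d=mn$, $x_t=\mathrm{vec}(X_t)$, $e_t=\mathrm{vec}(E_t)$ and $\Phi=B\otimes A$, so that $x_t=\Phi x_{t-1}+e_t$. The dimensions are fixed, and $\|\cdot\|$ is the Frobenius norm.

Throughout, $A$ and $B$ are nonsingular with $\|A\|=1$. The $e_t$, $t\in\mathbb Z$, are iid with mean zero and nonsingular covariance $\Sigma=\Omega^{-1}$. We observe $X_0,\dots,X_T$. The initial value is an arbitrary random matrix and may depend on all the innovations. A solution is *non-anticipating* if $X_0$ is independent of $(E_t)_{t\ge1}$.

### 2.1 Probabilistic properties

Let $P_s,P_u,P_e$ be the spectral projections of $\Phi$ for the eigenvalues of modulus less than, equal to and greater than one. Denote their ranges by $\mathcal V_s,\mathcal V_u,\mathcal V_e$. Define the stationary process $s_t$ and the vector $Z$ by
$$s_t=\sum_{j\ge0}\Phi^jP_se_{t-j}-\sum_{j\ge1}\Phi^{-j}P_ee_{t+j},\qquad Z=P_e(x_0-s_0).$$
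Every solution satisfies
$$x_t=s_t+\Phi^tP_s(x_0-s_0)+P_ux_t+\Phi^tZ. \tag{2}$$
The second term decays geometrically. The last two lie in the *nonstationary subspace*
$$\mathcal N=\mathcal V_u\oplus\mathcal K,\qquad \mathcal K=\mathrm{span}\{\Phi^tZ:t\ge0\}.$$
This subspace may be random, and $\Phi\mathcal N=\mathcal N$. Let $P$ be the orthogonal projection onto it.

We call the solution *regular* if $\mathcal K=\mathcal V_e$. Otherwise $(I-P)s_t$ depends on future innovations. This happens for stationary noncausal solutions, where $Z=0$. It also happens whenever an explosive root has two independent eigenvectors, for example if $B=I$, $n\ge2$ and $\rho(A)>1$.

**Proposition 1.** *If $\rho(A)\rho(B)\le1$, every solution is regular. If $\rho(A)\rho(B)>1$, a non-anticipating solution has $Z\neq0$ almost surely. It is almost surely regular if each explosive eigenvalue of $\Phi$ has geometric multiplicity one.*

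### 2.2 Identification

Fix a value of $\mathcal N$. If $(\bar\Phi-\Phi)P=0$, the residual $x_t-\bar\Phi x_{t-1}$ equals
$$r_t=e_t-(\bar\Phi-\Phi)s_{t-1}$$
up to a decaying term. We call such a $\bar\Phi$ an *alias* of $\Phi$ if $r_t$ is white noise. Let
$$\mathfrak g=\{b\otimes I_m+I_n\otimes a\},\qquad \mathfrak g_0=\{\xi\in\mathfrak g:\xi P=0\},$$
where $a$ and $b$ range over the real $m\times m$ and $n\times n$ matrices.

**Condition (I).** No nonzero $\xi\in\mathfrak g_0$ with $\xi\Sigma$ symmetric solves either of the equations
$$\Omega(I-e^{-\xi})=\Phi'\Omega(e^{\xi}-I)\Phi, \tag{3}$$
$$\Omega\xi=\Phi'\Omega\xi\Phi. \tag{4}$$

Equation (3) governs global identification. Equation (4) is its linearization.

**Proposition 2.** *The aliases that are Kronecker products are exactly the matrices $e^\xi\Phi$, where $\xi\in\mathfrak g_0$ solves (3) and $\xi\Sigma$ is symmetric. If such a $\xi$ is nonzero and the innovations are Gaussian, some solution with the given $\mathcal N$ also solves the Gaussian MAR(1) model with parameters $(e^\xi\Phi,e^\xi\Sigma)$. No estimator is then consistent under both models.*

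We call $\Sigma$ *rigid* if the only $\xi\in\mathfrak g$ with $\xi\Sigma$ symmetric are the multiples of $I$. This is a rank condition on a linear system, and it does not involve $A$ or $B$. Separable and diagonal covariances are not rigid. Part (iii) below treats the separable case.

**Proposition 3.** *Let $m,n\ge2$.*

*(i) The covariances that are not rigid lie in the zero set of a nonzero polynomial.*

*(ii) If $\Sigma$ is rigid, then (I) holds unless $\mathcal N=\{0\}$ and $\Phi'\Omega\Phi$ is a multiple of $\Omega$.*

*(iii) Let $\Sigma=\Sigma_c\otimes\Sigma_r$, $\tilde A=\Sigma_r^{-1/2}A\Sigma_r^{1/2}$ and $\tilde B=\Sigma_c^{-1/2}B\Sigma_c^{1/2}$. If $\tilde A'\tilde A$ does not commute with $\tilde A\tilde A'$, and $\tilde B'\tilde B$ is not a multiple of $I$, then (I) holds for every $\mathcal N$.*

## 3 Estimation

### 3.1 Projection, least squares and likelihood

Define the residual covariance
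$$R(\bar\Phi)=\frac1T\sum_{t=1}^T(x_t-\bar\Phi x_{t-1})(x_t-\bar\Phi x_{t-1})',$$
and let $\check\Phi$ be the unrestricted least squares estimator. Chen, Xiao and Yang study three estimators.

- PROJ is the Kronecker product nearest to $\check\Phi$.
- LSE minimizes $\mathrm{tr}\,R(\bar\Phi)$ over Kronecker products.
- MLEs minimizes $\log\det\bar\Sigma+\mathrm{tr}\{\bar\Sigma^{-1}R(\bar\Phi)\}$ over Kronecker products $\bar\Phi$ and separable $\bar\Sigma$.

We write MLE for the version with unrestricted $\bar\Sigma$. It is a Kronecker product $\tilde\Phi$ that minimizes $\log\det R$. Any global minimizer may be used.

Estimated factors are normalized by $\|\hat A\|=1$, and are compared with $(A,B)$ under the sign choice $\mathrm{tr}(A'\hat A)\ge0$.

### 3.2 Corrected likelihood

Let $M_T(\bar\Phi)$ be the product of the moduli of those eigenvalues of $\bar\Phi$ whose modulus is at least $1+1/\log T$. Put
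$$Q_T(\bar\Phi)=\log\det R(\bar\Phi)-2\log M_T(\bar\Phi).$$
The *corrected likelihood estimator* $\hat\Phi=\hat B\otimes\hat A$ is defined in two steps.

1. If $\log\det R(\tilde\Phi)-\log\det R(\check\Phi)\le T^{-1/2}$, take $\hat\Phi=\tilde\Phi$.
2. Otherwise, minimize $Q_T$ over Kronecker products with $\|\bar\Phi\|\le T$.

The first step is a specification test of the Kronecker form. In the second, the bound on $\|\bar\Phi\|$ only ensures that the lower semicontinuous function $Q_T$ attains its minimum.

For standard errors, evaluate the criterion that was minimized at $(\hat B+b)\otimes(\hat A+a)$. Let $\hat\Xi$ be the inverse of half its Hessian at zero, on the hyperplane $\mathrm{tr}(\hat A'a)=0$.

## 4 Asymptotics and Efficiency

For $\theta=(\mathrm{vec}(a)',\mathrm{vec}(b)')'$ put $\Delta_\theta=B\otimes a+b\otimes A$, and define $W$ by $W\theta=\mathrm{vec}(\Delta_\theta)$. Let the columns of $\Lambda$ be a basis of
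$$\Theta_0=\{\theta:\ \mathrm{tr}(A'a)=0,\ \Delta_\theta P=0\}.$$
For a $d^2\times d^2$ matrix $H$, write
$$[H]=\Lambda(\Lambda'W'HW\Lambda)^{-1}\Lambda',$$
with $[H]=0$ if $\Theta_0=\{0\}$. Let $\Gamma=(I-P)\mathrm{Cov}(s_t)(I-P)$, with Moore–Penrose inverse $\Gamma^+$, and let $\gamma=(\mathrm{vec}(A)',0')'$. For any of the estimators, $\hat\theta$ stacks $\mathrm{vec}(\hat A-A)$ and $\mathrm{vec}(\hat B-B)$.

We begin with the existing estimators.

**Theorem 4.** *Suppose that the solution is almost surely regular. Let $\Omega_0=I$ for LSE and $\Omega_0=\Omega$ for MLE. If $\Sigma$ is separable, let $\Omega_0=\Omega$ for MLEs. For each of these estimators,*
$$\sqrt T\hat\theta\Rightarrow N\big(0,\ [\Gamma\otimes\Omega_0]\,W'(\Gamma\otimes\Omega_0\Sigma\Omega_0)W\,[\Gamma\otimes\Omega_0]\big).$$
*For PROJ, the limit is $N(0,J(\Gamma^+\otimes\Sigma)J')$ with $J=(W'W+\gamma\gamma')^{-1}W'$.*

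*In contrast, if $P_u=0$, $P_e\ne0$ and $x_t=s_t$, then the MLE is inconsistent.*

Under causality $P=0$, and these are the limits of Chen, Xiao and Yang, up to the ordering of coordinates. Their assumption of absolutely continuous innovations is not needed.

For the main result, define
$$\varphi_j(\Delta)=\begin{cases}\Sigma^{-1/2}\Delta\Phi^{j-1}P_s\Sigma^{1/2},& j\ge1,\\ -\Sigma^{-1/2}\Delta\Phi^{j-1}P_e\Sigma^{1/2},& j\le0,\end{cases}$$
and
$$\mathcal I(\Delta)=\sum_{j\ge1}\|\varphi_j(\Delta)+\varphi_{-j}(\Delta)'\|^2=:\mathrm{vec}(\Delta)'H_*\mathrm{vec}(\Delta).$$

**Theorem 5.** *Suppose that, with probability one, the solution is regular or Condition (I) holds. Then $\Xi=[H_*]$ is well defined, and the corrected likelihood estimator has the following properties.*

*(i) Jointly with $\mathcal N$,*
$$\sqrt T\begin{pmatrix}\mathrm{vec}(\hat A-A)\\ \mathrm{vec}(\hat B-B)\end{pmatrix}\Rightarrow\Xi^{1/2}\mathcal Z,\qquad \sqrt T\,\mathrm{vec}(\hat\Phi-\Phi)\Rightarrow W\Xi^{1/2}\mathcal Z,$$
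*where $\mathcal Z$ is standard normal and independent of $\mathcal N$.*

*(ii) $(\hat\Phi-\Phi)P=O_P(T^{-1})$ and $\sum_{t=1}^T\|(\hat\Phi-\Phi)x_{t-1}\|^2=O_P(1)$.*

*(iii) $\hat\Xi\to\Xi$ in probability.*

The limit is normal when $\mathcal N$ is nonrandom, as it is for regular and for stationary solutions. In general it is mixed normal. In either case, a $t$-statistic based on $\hat\Xi/T$ is asymptotically standard normal on the event that its limiting variance is positive. The rank of $\Xi$ is $\dim\Theta_0$, which equals $m^2+n^2-1$ for stationary solutions. Part (ii) gives faster rates on $\mathcal N$.

**Corollary 6.** *Let $m,n\ge2$ and let $\Sigma$ be rigid. The conclusions of Theorem 5 hold for all nonsingular $A,B$ and every non-anticipating solution. They also hold for every other solution, unless $\Phi'\Omega\Phi=c\,\Omega$ for some $c>1$ and $Z=0$ with positive probability.*

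The exception cannot be removed. With Gaussian innovations and $Z=0$, that process is also the causal MAR(1) with parameters $(\Phi/c,\Sigma/c)$.

**Remark (efficiency).** For a regular solution, $\Xi=[\Gamma\otimes\Omega]$. By the Gauss–Markov theorem, this is no larger than any of the covariances in Theorem 4.

For a stationary Gaussian solution, put $\varphi(z)=\sum_j\varphi_j(\Delta)z^j$. Whittle's formula gives the Fisher information in the direction $(\Delta,\dot\Sigma)$ as the average over $|z|=1$ of
$$\tfrac12\|\varphi(z)+\varphi(z)^*+\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\|^2.$$
Its minimum over $\dot\Sigma$ is $\mathcal I(\Delta)$. Hence $\Xi$ is the Gaussian information bound with $\Sigma$ unknown, for causal and noncausal solutions alike.

## 5 Examples

**Unit roots.** Let $\rho(A)\rho(B)=1$, with any Jordan structure. Theorems 4 and 5 apply for every $\Sigma$. Let $m_+$ and $n_+$ count the eigenvalues of maximal modulus of $A$ and $B$. Then $\mathcal N$ is the tensor product of the two corresponding invariant subspaces.

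The matrix $b\otimes I+I\otimes a$ vanishes on $\mathcal N$ exactly when $a$ and $-b$ act on those subspaces as the same scalar. The normal limit therefore has rank $m(m-m_+)+n(n-n_+)$.

**A Gaussian noncausal model.** Take $\Sigma=I$ and
$$\Phi=\begin{pmatrix}1&0\\0&1/3\end{pmatrix}\otimes\begin{pmatrix}2&1\\0&1/4\end{pmatrix}.$$
The stationary solution has one noncausal root, so the MLE is inconsistent. Proposition 3(iii) applies, and the corrected estimator has a nondegenerate normal limit for all seven free parameters.

**A repeated explosive root.** Let $X_t=\lambda X_{t-1}+E_t$ with $|\lambda|>1$, $X_0=0$ and Gaussian innovations. If $\Sigma$ is rigid, Corollary 6 applies.

If $\Sigma=I$, then (4) forces $\xi=0$, and (3) says that the eigenvalues of $\xi$ lie in $\{0,-2\log|\lambda|\}$. Viewing $Z$ as an $m\times n$ matrix, $\xi\in\mathfrak g_0$ means $aZ+Zb'=0$. When $m=n$, the matrix $Z$ is almost surely invertible, so $\mathrm{tr}\,\xi=0$ and (I) holds. When $m>n$, Condition (I) fails: take $b=0$, and let $a$ be $-2\log|\lambda|$ times the projection onto the orthogonal complement of the columns of $Z$.

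## 6 Conclusion

The Kronecker form of the MAR(1) coefficient generally determines on which side of the unit circle each root lies. As a result, the causality condition in the central limit theorems can be replaced by an identification condition. For almost every innovation covariance, that condition places no restriction on the roots.

Our results are pointwise in the parameters, and concern global optimizers in fixed dimension. We have not derived the laws of the components that converge faster than $\sqrt T$. Uniform results, such as those of Holberg and Ditlevsen (2023) and Magdalinos and Petrova (2025) for unrestricted autoregressions, are left for future work.

## Appendix: Proofs of the Theorems

### A.1 Basics

We write $\int$ for the average over $|z|=1$. Positive constants $c,C$ may depend on the model and, after Lemma 7, on $\mathcal N$. Covariances and spectral densities are computed for a fixed value of $\mathcal N$, which is then substituted. A statement on an event refers to the conditional probability given that event.

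We use the mixing form of the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2). It states that normalized sums of stationary, ergodic, square-integrable martingale differences converge to a normal vector, jointly with and independently of any fixed random element.

For the first lemma, work in orthonormal coordinates on $\mathcal V_u$, and let $k=\dim\mathcal V_u\ge1$. Let $\Psi$ be the restriction of $\Phi$ to $\mathcal V_u$, and put
$$y_t=\sum_{j=1}^t\Psi^{t-j}P_ue_j,\qquad V_t=\sum_{j<t}\Psi^j\Psi'^j,\qquad G=TV_T,\qquad z_t=G^{-1/2}y_{t-1}.$$

**Lemma 7.** *We have $\|G^{-1/2}\|=O(T^{-1})$, $\max_{t\le T}\mathbb E\|z_t\|^2\le C/T$ and $(\sum_{t\le T}z_tz_t')^{-1}=O_P(1)$. For all integers $i$,*
$$\mathbb E\Big\|\sum_{t\le T}z_te_{t-i}'\Big\|\le C(1+|i|)^d.$$

*Proof.* The eigenvalues of $\Psi^h$ have modulus one. The Cayley–Hamilton theorem therefore gives $I=\sum_{i=1}^kc_i\Psi^{ih}$ with $|c_i|\le2^k$. Hence $I\le C\sum_{i=1}^k\Psi^{ih}\Psi'^{ih}$, and summing over $h<T/k$ gives $V_T\ge cTI$. Since $cV_t\le\mathrm{Cov}(y_t)\le CV_t$, the first two claims follow.

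Newton's interpolation formula at the eigenvalues of $\Psi^h$ gives $\Psi^{jh}=\sum_{i<k}c_{ji}\Psi^{ih}$, with $|c_{ji}|\le Cj^{k-1}$ uniformly in $h$. By the Cauchy–Schwarz inequality,
$$V_{(j+1)h}-V_{jh}=\Psi^{jh}V_h\Psi'^{jh}\le Cj^{2k-2}V_{kh}.$$
Taking $h=\lfloor t/k\rfloor$ and summing yields
$$V_T\le C(T/t)^{2k-1}V_t,\qquad k\le t\le T. \tag{5}$$

Let $Y=\sum_jL_je_j$ be any finite linear form with values in a Euclidean space, and let $\sigma^2=\mathbb E\|Y\|^2>0$. Split each $e_j$ into a centered truncation and a remainder. The truncations contribute a term with fourth moment at most $C\sigma^4$, where $C$ depends on the truncation level. The remainders contribute a term with second moment at most $\epsilon\sigma^2$, where $\epsilon\to0$ as that level grows.

Thus the variables $\|y+Y\|^2/(\|y\|^2+\sigma^2)$, over all such $Y$ and all constant vectors $y$, are uniformly integrable with mean one. Consequently $\Pr(\|y+Y\|^2\ge\sigma^2/2)\ge p$ for a fixed $p>0$.

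Fix an integer $\kappa$ and a unit vector $v$. Take $\kappa$ consecutive blocks of length $N=\lfloor(T-1)/\kappa\rfloor$ in $\{1,\dots,T-1\}$. Given the past of a block, the vector of values $v'G^{-1/2}y_t$ on that block has the form $y+Y$. By (5), for large $T$,
$$\sigma^2\ge c\sum_{t\le N}v'G^{-1/2}V_tG^{-1/2}v\ge c_1\kappa^{-2k}.$$
With $S=\sum_tz_tz_t'$, it follows that $\Pr(v'Sv<c_1\kappa^{-2k}/2)\le(1-p)^\kappa$.

On the event $\mathrm{tr}\,S\le\kappa$, the map $v\mapsto\|S^{1/2}v\|$ is $\sqrt\kappa$-Lipschitz. A net of the unit sphere with at most $(C\kappa^{k+1})^k$ points now gives
$$\limsup_T\Pr\{\lambda_{\min}(S)<c_1\kappa^{-2k}/8\}\le C/\kappa+(C\kappa^{k+1})^k(1-p)^\kappa.$$
The right side tends to zero as $\kappa\to\infty$, which proves the third claim.

Finally, write $z_t=\sum_lC_{tl}e_l$. The terms with $l=t-i$ occur only for $i\ge1$. Their total expected norm is at most $CT\|G^{-1/2}\|\|\Psi^{i-1}\|\le Ci^d$. Among the other terms $C_{tl}e_le_{t-i}'$, each unordered pair of time indices occurs at most twice, and different pairs are uncorrelated. Their sum has second moment at most $C\sum_{t,l}\|C_{tl}\|^2\le C$. ∎

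Put
$$\mathcal X=[x_0,\dots,x_{T-1}],\qquad\mathcal E=[e_1,\dots,e_T],\qquad\mathcal U=P\mathcal X,\qquad\mathcal S=(I-P)\mathcal X.$$

**Lemma 8.** *Uniformly over matrices $V$,*
$$\|VP\|\le O_P(T^{-1})\|V\mathcal U\|,\qquad\|V\mathcal U\mathcal E'\|+\|V\mathcal U\mathcal S'\|\le O_P(1)\|V\mathcal U\|. \tag{6}$$
*The sample second moments of $(\mathcal E,\mathcal S)$ converge to the covariance of $(e_1,(I-P)s_0)$, which is nonsingular on $\mathbb R^d\times\mathcal N^\perp$.*

*Proof.* By (2), the columns of $\mathcal S$ are $(I-P)s_{t-1}$ plus geometrically decaying terms, so the ergodic theorem gives the convergence. Suppose that $u'e_1+v's_0=0$ with $v\perp\mathcal N$. The coefficients of $e_0$ and $e_2$ give $v'P_s=v'P_e=0$. As $v'P_u=0$, we get $v=0$ and then $u=0$.

For (6), let $D_T=G^{-1/2}P_u+\Phi^{1-T}P_e$, viewed as an invertible map of $\mathcal N$. Its norm is $O(T^{-1})$. By (2),
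$$D_T\mathcal U=[z_t+\Phi^{t-T}Z]_{t=1}^T+O_P(T^{-1/2}).$$
Here the stationary and decaying terms contribute $O_P(T^{-1}\sqrt T)$. The initial term $G^{-1/2}\Psi^{t-1}P_ux_0$ has total squared norm $O_P(\mathrm{tr}(G^{-1}V_T))=O_P(T^{-1})$.

The matrices $\Phi^{t-T}P_e$ decay geometrically in $T-t$, so $\sum_tz_t(\Phi^{t-T}Z)'=O_P(T^{-1/2})$. The Gram matrix of $D_T\mathcal U$ is therefore
$$\sum_tz_tz_t'+\sum_{j\ge0}\Phi^{-j}ZZ'\Phi'^{-j}+o_P(1).$$
The second sum is positive definite on $\mathcal K$. By Lemma 7, the inverse of the Gram matrix on $\mathcal N$ is $O_P(1)$. Thus $\|VD_T^{-1}P\|\le O_P(1)\|V\mathcal U\|$, which gives the first bound in (6).

For the second, it suffices to show that $D_T\mathcal U\mathcal E'$ and $D_T\mathcal U\mathcal S'$ are $O_P(1)$. For the part $z_t$, apply Lemma 7 and the geometric decay of the coefficients of $s_t$. For the part $\Phi^{t-T}Z$, use the summability of $\|\Phi^{t-T}P_e\|$. For the remainder, use $\|\mathcal E\|+\|\mathcal S\|=O_P(\sqrt T)$. ∎

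Write $\nu=\|D\|^2+\|V(I-P)\|^2+\|V\mathcal U\|^2/T$. Lemma 8 gives, uniformly over matrices $D$ and $V$,
$$\tfrac1T(D\mathcal E-V\mathcal X)(D\mathcal E-V\mathcal X)'=\mathrm{Cov}\{De_1-V(I-P)s_0\}+\tfrac1TV\mathcal U\mathcal U'V'+o_P(1)\,\nu. \tag{7}$$
The trace of the first two terms on the right is at least $c\nu$. In particular, $\mathcal X\mathcal X'/T$ and $R(\check\Phi)$ are bounded below with probability tending to one. Since
$$R(\bar\Phi)=R(\check\Phi)+T^{-1}(\bar\Phi-\check\Phi)\mathcal X\mathcal X'(\bar\Phi-\check\Phi)' \tag{8}$$
and the Kronecker products form a closed set, all the estimators then exist.

**Lemma 9.** *A Kronecker product $\bar\Phi$ close to $\Phi$ can be written as $\Phi e^\xi$, with $\xi\in\mathfrak g$ and $\|\xi\|\le C\|\bar\Phi-\Phi\|$. Let $\xi_0$ be the orthogonal projection of $\xi$ onto $\mathfrak g_0$. Then $\Phi_0=\Phi e^{\xi_0}$ is a Kronecker product, and*
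$$(\Phi_0-\Phi)P=0,\qquad\|\bar\Phi-\Phi_0\|\le C\|(\bar\Phi-\Phi)P\|.$$
*Moreover, $\Phi\mathfrak g_0=\mathfrak g_0\Phi=\{\Delta_\theta:\theta\in\Theta_0\}$.*

*Proof.* Rearranging the entries of $\bar B\otimes\bar A$ gives the rank-one matrix $\mathrm{vec}(\bar A)\mathrm{vec}(\bar B)'$. Hence the normalized factors are smooth functions of $\bar\Phi$ near $\Phi$. Take $\xi=\log(B^{-1}\bar B)\otimes I+I\otimes\log(A^{-1}\bar A)$.

The map $\xi\mapsto\xi P$ on $\mathfrak g$ has kernel $\mathfrak g_0$, so $\|\xi-\xi_0\|\le C\|\xi P\|$. The bound follows because
$$(\bar\Phi-\Phi)P=\Phi(I+\xi/2+\cdots)\xi P.$$
The remaining claims follow from $e^{b\otimes I+I\otimes a}=e^b\otimes e^a$, $\Phi\mathfrak g\Phi^{-1}=\mathfrak g$ and $\Phi\mathcal N=\mathcal N$. ∎

### A.2 Proofs of the Propositions

*Proof of Proposition 1.* If $\rho(\Phi)\le1$, then $\mathcal V_e=\{0\}$. Otherwise, let $w^*\Phi=\lambda w^*$ with $w\neq0$ and $|\lambda|>1$. Then $w^*Z=w^*x_0+\lambda^{-1}Y$, where $Y=\sum_{j\ge0}\lambda^{-j}w^*e_{j+1}$ is independent of $x_0$.

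The variable $Y$ has no atoms. This classical fact can be seen as follows. Write $Y=\eta+\lambda^{-1}Y_1$, where $Y_1$ is a copy of $Y$ independent of $\eta=w^*e_1$. If $Y$ had atoms, the finite set $\mathcal A$ of those of maximal mass would satisfy $\mathcal A-\eta=\lambda^{-1}\mathcal A$ almost surely. Summing the elements of both sides would make $\eta$ constant, contradicting $\Sigma>0$.

Hence $w^*Z\neq0$ almost surely. If $\mathcal K\ne\mathcal V_e$, some such eigenvector annihilates $\mathcal K$. Under the multiplicity assumption there are only finitely many of them up to scale, so this event is null. ∎

*Proof of Proposition 2.* Let $\Delta=\bar\Phi-\Phi$ satisfy $\Delta P=0$. The transfer function from $e_t$ to $r_t$ is
$$F(z)=I-z\Delta(I-\Phi z)^{-1}=(I-\bar\Phi z)(I-\Phi z)^{-1}.$$
It has no pole on the unit circle, because $\Delta P_u=0$. The process $r_t$ is white with covariance $\bar\Sigma$ exactly when $F\Sigma F^*=\bar\Sigma$ on the circle. In that case $\bar\Sigma$ is nonsingular, and with $\bar\Omega=\bar\Sigma^{-1}$ the identity is equivalent to
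$$(I-\bar\Phi z)^*\bar\Omega(I-\bar\Phi z)=(I-\Phi z)^*\Omega(I-\Phi z).$$
Comparing coefficients gives
$$\bar\Omega\bar\Phi=\Omega\Phi,\qquad\bar\Omega+\bar\Phi'\bar\Omega\bar\Phi=\Omega+\Phi'\Omega\Phi. \tag{9}$$

Suppose that $\bar\Phi$ is a Kronecker product. Then so is $g=\bar\Phi\Phi^{-1}=\bar\Sigma\Omega$. It is similar to a positive definite matrix and fixes $\mathcal N$ pointwise. Write $g=g_2\otimes g_1$. All products of eigenvalues of $g_1$ and $g_2$ are positive, so the eigenvalues of each factor share one argument. As the factors are real, we may take both to have positive spectrum.

Hence $\xi=\log g$ lies in $\mathfrak g$. Being a polynomial in $g$, it makes $\xi\Sigma$ symmetric, and it vanishes on $\mathcal N$. The second equation in (9) becomes (3). Conversely, any such $\xi$ gives a solution $(e^\xi\Phi,e^\xi\Sigma)$ of (9).

For the last claim, take $x_0=s_0+z_0$ with a nonrandom $z_0$ that generates the given $\mathcal K$. Then $x_t-e^\xi\Phi x_{t-1}=r_t$ exactly, and $r_t$ is iid $N(0,e^\xi\Sigma)$. ∎

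*Proof of Proposition 3.* (i) Rigidity says that the map $\xi\mapsto\xi\Sigma-\Sigma\xi'$ is injective on the traceless part of $\mathfrak g$. This is the nonvanishing of a polynomial in $\Sigma$, so one example suffices.

Let $K_1$ be an $m\times m$ traceless diagonal matrix with distinct entries, and let $K_2=\mathbf 1\mathbf 1'-I$. Define $L_1,L_2$ likewise in dimension $n$, and put $\Upsilon=L_1\otimes K_1+L_2\otimes K_2$.

Suppose that $I+\epsilon\Upsilon$ is not rigid along a sequence $\epsilon\downarrow0$. There are then traceless $\xi_\epsilon\in\mathfrak g$ of norm one with
$$\xi_\epsilon-\xi_\epsilon'=-\epsilon(\xi_\epsilon\Upsilon-\Upsilon\xi_\epsilon').$$
A limit point $\xi=b\otimes I+I\otimes a$ has $a$ and $b$ symmetric, and $\xi\Upsilon-\Upsilon\xi\in\mathfrak g$. This commutator equals
$$\sum_i(bL_i-L_ib)\otimes K_i+\sum_iL_i\otimes(aK_i-K_ia).$$
All the factors are traceless, so the commutator is orthogonal to $\mathfrak g$ and must vanish.

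The first sum is of skew-by-symmetric type and the second of symmetric-by-skew type, so each vanishes. Thus $a$ commutes with $K_1$ and $K_2$, and $b$ commutes with $L_1$ and $L_2$. Both are therefore scalar, which contradicts $\mathrm{tr}\,\xi=0$ and $\|\xi\|=1$.

(ii) A nonzero multiple of $I$ lies in $\mathfrak g_0$ only if $\mathcal N=\{0\}$. For such a $\xi$, each of (3) and (4) makes $\Phi'\Omega\Phi$ a multiple of $\Omega$.

(iii) Conjugating by $\Sigma^{1/2}$, we may assume that $\Sigma=I$ and that $a,b$ are symmetric. Let $\mathcal L=\mathrm{span}\{I,A'A\}$. With $g_1=e^a$ and $g_2=e^b$, equation (3) reads
$$g_2^{-1}\otimes g_1^{-1}+B'g_2B\otimes A'g_1A=I\otimes I+B'B\otimes A'A.$$
The right side has Kronecker rank two, so $g_1^{-1}$ and $A'g_1A$ lie in $\mathcal L$. The latter means that $g_1\in\mathrm{span}\{I,(AA')^{-1}\}$. If $g_1$ were not scalar, $A'A$ and $AA'$ would both be functions of $g_1$, and would commute. So we may take $g_1=I$. The linear independence of $I$ and $A'A$ then gives $g_2=I$.

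Equation (4) reads
$$b\otimes I+I\otimes a=B'bB\otimes A'A+B'B\otimes A'aA.$$
Reduce the second factors modulo $\mathcal L$. As $I$ and $B'B$ are linearly independent, both $a$ and $A'aA$ lie in $\mathcal L$. As before, $a$ is scalar and may be taken to be zero, and then $b=0$. ∎

### A.3 Proof of Theorem 4

We work on the event that the solution is regular, so that the argument also serves Theorem 5. There $P$ is nonrandom, and $(I-P)s_{t-1}$ depends only on innovations before time $t$. The martingale central limit theorem gives
$$T^{-1/2}\mathrm{vec}(\mathcal E\mathcal S')\Rightarrow N(0,\Gamma\otimes\Sigma).$$
Together with (6) and (7), this shows that $\|\Delta\mathcal X\mathcal E'\|\le O_P(1)\|\Delta\mathcal X\|$ uniformly in $\Delta$.

Let $\hat\Omega\to\Omega_0>0$ in probability, and suppose that $\mathrm{tr}\{\hat\Omega R(\Phi+\Delta)\}\le\mathrm{tr}\{\hat\Omega R(\Phi)\}$. Expanding the square, and then using (6) and (7), gives
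$$\|\Delta\mathcal X\|=O_P(1),\quad\|\Delta\mathcal U\|=O_P(1),\quad\Delta=O_P(T^{-1/2}),\quad\Delta P=O_P(T^{-1}). \tag{10}$$
This applies to $\check\Phi$. Hence $R(\check\Phi)=R(\Phi)+O_P(T^{-1})$, and both converge to $\Sigma$.

Put $f(\bar\Sigma,R)=\log\det\bar\Sigma+\mathrm{tr}(\bar\Sigma^{-1}R)$. For MLE, and for MLEs when $\Sigma$ is separable, (8) and optimality give
$$f(\hat\Sigma,R(\check\Phi))\le f(\hat\Sigma,R(\hat\Phi))\le f(\Sigma,R(\Phi))\to\log\det\Sigma+d.$$
This forces $\hat\Sigma\to\Sigma$. Thus each of LSE, MLE and MLEs minimizes $\mathrm{tr}(\hat\Omega R)$ for some $\hat\Omega\to\Omega_0$, and (10) holds for $\Delta=\hat\Phi-\Phi$. By Lemma 9, $\Delta=\Phi\xi_0+O_P(T^{-1})$ with $\xi_0\in\mathfrak g_0$.

For $\zeta\in\mathfrak g_0$ we have $\zeta\mathcal X=\zeta\mathcal S$. Differentiating along the curve $\hat\Phi e^{u\zeta}$ at $u=0$ gives
$$\mathrm{tr}\{\hat\Omega\hat\Phi\zeta\mathcal S(\mathcal E-\Delta\mathcal S-\Delta\mathcal U)'\}=0.$$
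The term containing $\mathcal U$ is $O_P(1)$ by (6). Therefore
$$\sqrt T\,\mathrm{tr}\{\Omega_0\Phi\zeta\,\Gamma(\Phi\xi_0)'\}=T^{-1/2}\mathrm{tr}(\Omega_0\Phi\zeta\mathcal S\mathcal E')+o_P(1),\qquad\zeta\in\mathfrak g_0.$$
Since $\Gamma$ is positive definite on $\mathcal N^\perp$, these linear equations can be solved. With the smoothness of the factors, they give
$$\sqrt T\hat\theta=[\Gamma\otimes\Omega_0]\,W'\mathrm{vec}(T^{-1/2}\Omega_0\mathcal E\mathcal S')+o_P(1),$$
which is the stated limit.

For $\check\Phi$, the normal equations and (10) give $\sqrt T(\check\Phi-\Phi)=T^{-1/2}\mathcal E\mathcal S'\Gamma^++o_P(1)$. The normalized factors of the nearest Kronecker product come from a simple leading singular pair. They are smooth at $\Phi$, with derivative $J$. The delta method gives the limit for PROJ.

Finally, let $x_t=s_t$ with $P_e\ne0$. Differentiating with respect to the scale of $\tilde\Phi$ gives
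$$\mathrm{tr}\{R(\tilde\Phi)^{-1}T^{-1}(\mathcal E-(\tilde\Phi-\Phi)\mathcal X)\mathcal X'\tilde\Phi'\}=0.$$
If $\tilde\Phi$ converged to $\Phi$, the left side would converge to $\mathrm{tr}\{\Omega\,\mathbb E(e_1s_0')\Phi'\}=-\mathrm{tr}\,P_e\ne0$. ∎

### A.4 Proof of Theorem 5

On the event that the solution is regular,
$$\log\det R(\tilde\Phi)\le\log\det R(\Phi)=\log\det R(\check\Phi)+O_P(T^{-1}).$$
So $\hat\Phi$ is the MLE with probability tending to one. On this event $\Delta P=0$ implies $\Delta P_e=0$, and hence $\mathcal I(\Delta)=\mathrm{tr}(\Omega\Delta\Gamma\Delta')$. Parts (i) and (ii) follow from Section A.3.

Steps 1–4 prove (i) and (ii) on the complementary event, where (I) holds. Step 5 proves (iii) on both events.

**Step 1: the test rejects.** Since $\|(\check\Phi-\Phi)\mathcal X\|\le\|\mathcal E\|$, (6) and (7) give $\|(\check\Phi-\Phi)\mathcal U\|=O_P(\sqrt T)$ and $(\check\Phi-\Phi)P\to0$. The normal equations then yield
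$$\check\Phi\to\Phi^\flat:=\Phi+\mathbb E(e_1s_0')\Gamma^+.$$
We show that $\Phi^\flat$ is an alias different from $\Phi$.

Let $L$ be a surjective linear map with kernel $\mathcal V_s\oplus\mathcal N$. It is nonzero because the solution is not regular. Write $L\Phi=\Psi_1L$, where $\Psi_1$ has only explosive roots, and put
$$v_t=Ls_t=-\sum_{j\ge1}\Psi_1^{-j}Le_{t+j}.$$
The entries of $(I-P)s_{t-1}$ span the same space as those of $P_ss_{t-1}$ and $v_{t-1}$. The former vector is uncorrelated with both $e_t$ and $v_{t-1}$. Hence $r_t=e_t-(\Phi^\flat-\Phi)s_{t-1}$ is the residual from regressing $e_t$ on $v_{t-1}$. It is orthogonal to $v_{t-1}$ and to all $e_l$ with $l<t$.

Since $v_{l-1}=\Psi_1^{-1}(v_l-Le_l)$, every earlier residual lies in the span of those variables. So $r_t$ is white. Also $\Phi^\flat\ne\Phi$, because $\mathbb E(v_0e_1')=-\Psi_1^{-1}L\Sigma\ne0$.

By Proposition 2 and (I), $\Phi^\flat$ is not a Kronecker product, so it has positive distance from that closed set. By (8), the test statistic stays away from zero. Thus $\hat\Phi$ minimizes $Q_T$ with probability tending to one.

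**Step 2: consistency.** Put $\Delta=\hat\Phi-\Phi$, $D=R(\hat\Phi)^{-1/2}$, $N=D\hat\Phi$ and $V=D\Delta$. The left side of (7) equals $I$, so $\nu\le C+o_P(1)$. By (6), $VP=O_P(T^{-1/2})$.

Pass to a subsequence along which the $o_P(1)$ terms tend to zero almost surely, and argue pathwise. The pair $(D,N)$ is bounded. Consider any limit point, denoted by the same letters, with $V=N-D\Phi$. Then $VP=0$ and $\mathrm{Cov}(De_1-Vs_0)\le I$. Hence
$$F(z)=(D-Nz)(I-\Phi z)^{-1}\Sigma^{1/2}$$
has no pole on the circle, and $\int\mathrm{tr}\,FF^*\le d$.

Let $M(\bar\Phi)=\prod_i\max(1,|\lambda_i(\bar\Phi)|)$. Jensen's formula gives $\log M(\bar\Phi)=\int\log|\det(I-\bar\Phi z)|$. We have $M_T\le M$, and $M_T(\Phi)=M(\Phi)$ for large $T$. Therefore $Q_T(\hat\Phi)\le Q_T(\Phi)$ and the reverse Fatou lemma imply, at the limit point,
$$\int\log|\det(D-Nz)|\ge\int\log|\det(I-\Phi z)|-\tfrac12\log\det\Sigma.$$
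This says that $\int\log\det FF^*\ge0$.

For $Y\ge0$, the quantity $\mathrm{tr}\,Y-d-\log\det Y$ is nonnegative and vanishes only at $Y=I$. Consequently $FF^*=I$ on the circle, and so
$$(D-Nz)^*(D-Nz)=(I-\Phi z)^*\Omega(I-\Phi z).$$
The coefficient of $z$ gives $D'N=\Omega\Phi$, so $D$ is invertible. Thus $D^{-1}N$ is both a limit of Kronecker products and an alias. By Proposition 2 and (I) it equals $\Phi$, and then $D^{-2}=\Sigma$. We have proved that, in probability,
$$\hat\Phi\to\Phi,\qquad R(\hat\Phi)\to\Sigma,\qquad\|\Delta\mathcal U\|=O_P(\sqrt T),\qquad\Delta P=O_P(T^{-1/2}). \tag{11}$$

**Step 3: the nonstationary directions.** For $\bar\Phi$ near $\Phi$, let $\ell(\bar\Phi)$ be the sum of $\log|\lambda|$ over the eigenvalues close to the explosive eigenvalues of $\Phi$. This function is smooth. Its derivative at $\Phi$ in a direction $\Delta_1$ is $\mathrm{tr}(\Delta_1\Phi^{-1}P_e)$.

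Take $\xi_0$ and $\Phi_0$ from Lemma 9, with $\bar\Phi=\hat\Phi$. As $\Phi_0$ agrees with $\Phi$ on $\mathcal V_u$, it retains all the unit roots. Its other roots converge to the remaining roots of $\Phi$.

By (11), $\hat\Phi-\Phi_0=O_P(T^{-1/2})$. Comparing characteristic polynomials shows that each root of $\hat\Phi$ lies within $O_P(T^{-1/(2d)})$ of a root of $\Phi_0$. This is of smaller order than $1/\log T$. With probability tending to one, therefore, $\log M_T=\ell$ at $\Phi_0$ and in a neighborhood of $\hat\Phi$.

Put $\eta=\|\Delta\mathcal U\|$. By (6) and Lemma 9, $\hat\Phi-\Phi_0=O_P(\eta/T)$. The residual matrices at $\hat\Phi$ and $\Phi_0$ are $\mathcal E-\Delta\mathcal S-\Delta\mathcal U$ and $\mathcal E-(\Phi_0-\Phi)\mathcal S$. Using (6) again,
$$R(\hat\Phi)=R(\Phi_0)+T^{-1}\Delta\mathcal U\mathcal U'\Delta'+O_P(\eta/T),\qquad\ell(\hat\Phi)=\ell(\Phi_0)+O_P(\eta/T).$$
Both residual covariances converge to $\Sigma$. The inequality $Q_T(\hat\Phi)\le Q_T(\Phi_0)$ thus yields $\eta^2/T\le O_P(\eta/T)$. Hence
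$$\|\Delta\mathcal U\|=O_P(1),\qquad\hat\Phi-\Phi_0=O_P(T^{-1}),\qquad R(\hat\Phi)-R(\Phi_0)=O_P(T^{-1}). \tag{12}$$

**Step 4: normality.** Define
$$Q_T^\circ(\bar\Phi)=\log\det\big\{T^{-1}(\mathcal E-(\bar\Phi-\Phi)\mathcal S)(\mathcal E-(\bar\Phi-\Phi)\mathcal S)'\big\}-2\ell(\bar\Phi).$$
By Lemma 8, this function and its derivatives converge uniformly near $\Phi$. Call the limit $Q^\circ$.

For $\zeta\in\mathfrak g_0$, the derivative of $Q_T(\hat\Phi e^{u\zeta})$ at $u=0$ vanishes. Since $\zeta\mathcal X=\zeta\mathcal S$, (6) and (12) show that it differs by $O_P(T^{-1})$ from the derivative of $Q_T^\circ(\Phi_0e^{u\zeta})$. Moreover,
$$\frac{d}{du}e^{\xi_0+u\zeta}\Big|_{u=0}=e^{\xi_0}\int_0^1e^{-v\xi_0}\zeta e^{v\xi_0}\,dv,$$
and the integral belongs to $\mathfrak g_0$. Therefore the function $\xi\mapsto Q^\circ_T(\Phi e^\xi)$ on $\mathfrak g_0$ has gradient $O_P(T^{-1})$ at $\xi_0$. We now find its limiting Hessian and its gradient at zero.

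*The Hessian.* For a small $\Delta_1$ with $\Delta_1P=0$, put
$$\varphi(z)=\sum_j\varphi_j(\Delta_1)z^j=z\Sigma^{-1/2}\Delta_1(I-\Phi z)^{-1}\Sigma^{1/2},\qquad Y=(I-\varphi)(I-\varphi)^*.$$
The matrix $\Phi+\Delta_1$ retains the unit roots, so $\ell=\log M$ there. Jensen's formula gives
$$Q^\circ(\Phi+\Delta_1)-Q^\circ(\Phi)=\log\det\int Y-\int\log\det Y.$$
With $h=\varphi+\varphi^*$, expansion of the logarithms and Parseval's identity show that this equals
$$\tfrac12\int\|h\|^2-\tfrac12\Big\|\int h\Big\|^2+O(\|\Delta_1\|^3)=\mathcal I(\Delta_1)+O(\|\Delta_1\|^3).$$
Half the limiting Hessian on $\mathfrak g_0$ is thus the quadratic form $\zeta\mapsto\mathcal I(\Phi\zeta)$.

This form is positive definite. Indeed, $\mathcal I(\Delta_1)=0$ means that $h$ is constant, so $\Sigma^{-1/2}h\Sigma^{-1/2}$ is a real symmetric matrix $S$. Multiplying by $(I-\Phi z)^*$ on the left and by $I-\Phi z$ on the right gives
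$$z(I-\Phi z)^*\Omega\Delta_1+\bar z\Delta_1'\Omega(I-\Phi z)=(I-\Phi z)^*S(I-\Phi z).$$
Comparing coefficients yields $\Omega\Delta_1=-S\Phi$ and $S=\Phi'S\Phi$. If $\Delta_1\in\Phi\mathfrak g_0$, then $\xi=\Delta_1\Phi^{-1}=-\Sigma S$ belongs to $\mathfrak g_0$, makes $\xi\Sigma$ symmetric, and solves (4). By (I), $\Delta_1=0$.

*The gradient.* In a direction $\Delta_1\in\Phi\mathfrak g_0$, the derivative of $Q^\circ_T$ at $\Phi$ is
$$-2\,\mathrm{tr}\{R(\Phi)^{-1}T^{-1}\Delta_1\mathcal S\mathcal E'\}-2\,\mathrm{tr}(\Delta_1\Phi^{-1}P_e).$$
The series for $\Delta_1s_{t-1}$ contains the term $-\Delta_1\Phi^{-1}P_ee_t$. Since $R(\Phi)=T^{-1}\sum_te_te_t'$, its contribution cancels the second trace exactly. This cancellation is why fourth moments are not needed.

The decaying part of $\mathcal S$ contributes $O_P(T^{-1})$. Each remaining lag contributes an average $T^{-1}\sum_te_{t-j}e_t'$, $j\neq0$, of $L^2$ norm $O(T^{-1/2})$, and the weights decay geometrically. We may therefore replace $R(\Phi)$ by $\Sigma$.

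Put $\varepsilon_t=\Sigma^{-1/2}e_t$. Shifting the time index in the terms with $j<0$ changes the sum over $t$ by $O_P(1)$. The derivative is thus $-2T^{-1/2}S_T(\Delta_1)+o_P(T^{-1/2})$, where
$$S_T(\Delta_1)=T^{-1/2}\sum_{t=1}^T\varepsilon_t'\sum_{j\ge1}\{\varphi_j(\Delta_1)+\varphi_{-j}(\Delta_1)'\}\varepsilon_{t-j}.$$
This linear functional is defined on all matrices and does not involve $\mathcal N$. Its summands are stationary ergodic martingale differences with variance $\mathcal I(\Delta_1)$. Hence its coefficient vector $\mathbf s_T$ converges to $N(0,H_*)$, independently of $\mathcal N$.

A Taylor expansion of the gradient, together with (12) and Lemma 9, now gives
$$\sqrt T\hat\theta=[H_*]W'\mathbf s_T+o_P(1).$$
Since $[H_*]W'H_*W[H_*]=[H_*]$, part (i) follows. Part (ii) follows from (6), (12) and $\Delta=O_P(T^{-1/2})$.

**Step 5: the covariance estimate.** For regular solutions, omit $\ell$ in what follows. This does not change the limit on $\mathfrak g_0$, since $\ell$ is then constant on $\Phi e^{\mathfrak g_0}$ near $\Phi$.

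The estimator is a critical point, so we may compute the Hessian in the coordinates $\hat\Phi e^\zeta$, $\zeta\in\mathfrak g$. Let $\mathcal R=\mathcal E-\Delta\mathcal X$ and $\hat\Omega=R(\hat\Phi)^{-1}$, and write $\mathrm{sym}(K)=K+K'$. The linear and quadratic terms of $R(\hat\Phi e^\zeta)$ are
$$R_1=-\tfrac1T\mathrm{sym}(\hat\Phi\zeta\mathcal X\mathcal R'),\qquad R_2=\tfrac1T\hat\Phi\zeta\mathcal X\mathcal X'\zeta'\hat\Phi'-\tfrac1{2T}\mathrm{sym}(\hat\Phi\zeta^2\mathcal X\mathcal R').$$
The quadratic term of the criterion is
$$q(\zeta)=\mathrm{tr}(\hat\Omega R_2)-\tfrac12\mathrm{tr}\{(\hat\Omega R_1)^2\}-2\ell_2(\zeta),$$
where $\ell_2$ is the quadratic term of $\ell(\hat\Phi e^\zeta)$.

Substitute $\mathcal X=\mathcal S+\mathcal U$, and put $\tau^2=\|\zeta\mathcal U\|^2/T$. By (6) and $\|\Delta\mathcal U\|=O_P(1)$, both $T^{-1}\zeta\mathcal U\mathcal R'$ and $T^{-1}\zeta\mathcal U\mathcal S'$ are $O_P(T^{-1/2})\tau$. Hence, uniformly in $\zeta$,
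$$q(\zeta)=T^{-1}\|\hat\Omega^{1/2}\hat\Phi\zeta\mathcal U\|^2+q^\circ(\zeta)+o_P(1)(\|\zeta\|^2+\tau^2),$$
where $q^\circ$ is the quadratic term of $Q^\circ(\Phi e^\zeta)$.

The first term vanishes on $\mathfrak g_0$. By (6), it diverges uniformly on the unit sphere of the orthogonal complement of $\mathfrak g_0$ in $\mathfrak g$. On $\mathfrak g_0$ we have $q^\circ(\zeta)=\mathcal I(\Phi\zeta)$, which is positive definite. By block inversion, the inverse of $q$ converges to the inverse of this form on $\mathfrak g_0$, extended by zero. In the coordinates $\theta$, this limit is $[H_*]$. ∎

### A.5 Proof of Corollary 6

By Proposition 3(ii), Condition (I) can fail only if $\mathcal N=\{0\}$ and $\Phi'\Omega\Phi=c\,\Omega$. In that case every eigenvalue of $\Phi$ has modulus $\sqrt c$.

If $c<1$, the solution is regular. The value $c=1$ is incompatible with $\mathcal N=\{0\}$. If $c>1$, then $\mathcal N=\{0\}$ means $Z=0$, and Proposition 1 shows that this event is null for non-anticipating solutions. In all the stated cases, the hypothesis of Theorem 5 therefore holds. ∎
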